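# Approximating General Caching in One Pass and Polylogarithmic Space Under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In general caching, pages have sizes and costs, and a sequence of requests must be served at minimum cost with a cache of size $M$. The problem is strongly NP-hard, and the best published polynomial time approximation ratio is 4. We show that under resource augmentation its optimal cost can be estimated by a streaming algorithm. Suppose that the number of requests and all page names, sizes and costs are positive integers bounded by $N$. For any constants $\epsilon,\delta>0$, our randomized algorithm reads the requests once and uses $\mathrm{polylog}\,N$ space and time per request. With high probability it returns a value that is at least the optimum for a cache of size $(1+\delta)M$ and at most $1+\epsilon$ times the optimum for size $M$. The same summary answers this question for every $M$ and every suffix of the requests seen so far. Without the space restriction, we compute a schedule with these guarantees for $n$ requests in time $n\cdot\mathrm{polylog}\,N$. Resource augmentation is necessary for the streaming result: without it, any constant factor approximation needs $\Omega(N^{1/3})$ bits, even for unit sizes and costs.

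**2012 ACM Subject Classification** Theory of computation → Caching and paging algorithms; Streaming, sublinear and near linear time algorithms

**Keywords and phrases** General caching, resource augmentation, streaming algorithm, approximation scheme

## 1 Introduction

The offline optimum is the standard benchmark for caching. It shows how far a replacement policy is from the best possible one and how much a larger cache would help. For pages of equal size and cost it is computed by Belady's rule [5]. In web and storage systems, however, pages differ in both respects, and traces contain hundreds of millions of requests [7].

In the *general caching* problem we are given requests $q_1,\dots,q_n$ to pages, and each page $i$ has a size $p_i$ and a cost $w_i$. A *schedule* for an interval $I=[s,t]$ of request indices is a sequence of page sets $(S_x)_{x\in I}$ with $q_x\in S_x$. Its *size* is $\max_x p(S_x)$ and its *cost* is $\sum_{x\in I}w(S_x\setminus S_{x-1})$. Here $S_{s-1}=\emptyset$, and $p(\cdot)$ and $w(\cdot)$ denote sums over a set. Let $OPT(I,M)$ be the minimum cost of a schedule for $I$ of size at most $M$, or $\infty$ if there is none. We assume that $n$ and all page names, sizes and costs lie in $\{1,\dots,N\}$ for a known $N$. Each request arrives together with the size and cost of its page.

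General caching is strongly NP-hard [11], and the best published polynomial time approximation ratio is 4 [3]. Cristi and Wiese [12] studied it under *resource augmentation*, where the algorithm may use a cache of size $(1+\delta)M$. They showed that the optimal cost can then be reached in polynomial time in the bit model [18], where $w_i=p_i$. They asked what resource augmentation allows for arbitrary costs.

For long traces, memory is a second obstacle. Even simulating a policy takes space proportional to the number of cached pages. To our knowledge, no sublinear space algorithm was known that approximates the optimum within a factor $1+\epsilon$ on every trace, even under resource augmentation and for unit sizes and costs. In this paper we show that resource augmentation removes both obstacles, for arbitrary sizes and costs.

### 1.1 Our Contribution

Our main result is a summary of polylogarithmic size from which one can read off the optimal cost as a function of the cache size.

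▶ **Theorem 1.** *For any constants $\epsilon,\delta\in(0,1)$ there is a randomized one-pass algorithm that uses $(\log N)^{O(1/\epsilon^4+1/\delta^4)}$ bits of space, and the same amount of time per request and per query. For every fixed request sequence, the following holds with probability at least $1-1/N$. After each request $t$, given any $s\le t$ and any positive integer $M$, the algorithm returns a value $Z$ with*
$$OPT([s,t],(1+\delta)M)\;\le\; Z\;\le\;(1+\epsilon)\,OPT([s,t],M).$$

We first consider pages of roughly equal *density* $w_i/p_i$. For them, a schedule can be cut into independent blocks in which the cache changes only constantly often. This adapts the subpaths with constantly many special edges from [12].

For arbitrary densities we arrange such schedules in a hierarchy. Its lower layers handle the pages of lower density and are restarted more often. There are logarithmically many layers, so we cannot lose a constant fraction of the cache or of the cost in each of them. We bound the total loss by measuring time by the cost that the optimum pays, and by letting each layer react to the error accumulated above it.

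If the cache is small, a dynamic program evaluates these hierarchies in one pass. The difficulty is that a subproblem may start at any earlier request. We use a competitive online algorithm to certify that only few starting times are essentially different. Finally, we show that randomly rounding the page sizes reduces every instance to one with a cache of polylogarithmic size.

If we keep the tables of the dynamic program, we also obtain a schedule. The result is an approximation scheme under resource augmentation whose running time is near-linear for polynomially bounded input data.

▶ **Theorem 2.** *For any constants $\epsilon,\delta\in(0,1)$ there is a randomized algorithm with running time $n\cdot(\log N)^{O(1/\epsilon^4+1/\delta^4)}$ that, given a feasible instance, computes with probability at least $1-1/N$ a schedule of size at most $(1+\delta)M$ and cost at most $(1+\epsilon)\,OPT([1,n],M)$.*

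Theorem 1 uses resource augmentation, approximation and randomization. None of the three can be dropped.

▶ **Theorem 3.** *Consider one-pass algorithms for unit sizes and costs that know $M$ in advance and answer only for $I=[1,n]$.*

- *For any constant $\alpha\ge1$, returning a value in $[OPT(I,M),\,\alpha\, OPT(I,M)]$ with probability $2/3$ requires $\Omega(N^{1/3})$ bits.*
- *For any $\delta$, achieving the inequalities of Theorem 1 with $\epsilon=0$ with probability $2/3$, or with $\epsilon\le1/10$ deterministically, requires $\Omega(N)$ bits.*

### 1.2 Other related work

Albers, Arora and Khanna [1] gave an $O(1)$-approximation for general caching whose extra space is a constant times the largest page size. The problem remains NP-hard for page sizes in $\{1,2,3\}$ [14]. It reduces to the covering version of Unsplittable Flow on a Path (UFP-cover). That problem has a QPTAS for quasi-polynomially bounded data [17] and a 2-approximation if at most two task sizes occur on each edge [19]. The PTAS for the packing version [15] approximates the cost that a schedule saves, which gives no ratio for the cost that it pays. Task densities were used in approximation schemes for the packing version in [4].

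Berger, Beckmann and Harchol-Balter [7] compute flow-based bounds on the optimum and prove that they are asymptotically tight under stochastic assumptions. The closest streaming result is due to Drudi et al. [13]. They approximate the hit rate curve of the fixed policy LRU with additive error, by counting distinct pages in time windows. We use related counts in Section 4. Sampling pages by a hash function and simulating a scaled-down cache was proposed and evaluated experimentally by Waldspurger et al. [20, 21]. Lemma 13 gives a worst-case guarantee for a size-aware version of this idea, applied to the optimum.

## 2 Page costs roughly proportional to size

From now on we assume that $\delta=\epsilon\le1/16$, that $1/\epsilon$ is a power of two, and that $N$ is large compared to $1/\epsilon$. It suffices to prove Theorems 1 and 2 with errors $O(\epsilon)$.

We write $w_i=d_ip_i$, where $d_i$ is the density of page $i$. Auxiliary instances may contain pages of size and cost zero, and these keep a nominal density. A schedule *for a set $\mathcal P$ of pages* stores only pages of $\mathcal P$ and ignores all other requests.

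We use two simple facts. First, deleting sets from a sequence does not increase its cost, since $S''\setminus S\subseteq(S''\setminus S')\cup(S'\setminus S)$. In particular, shrinking $I$ does not increase $OPT(I,M)$. Second, we may assume that a page is cached only at its requests and during entire gaps between two consecutive requests to it. Such a schedule loads a page only when it is requested, and it is described by one bit per request.

Let $I_1,\dots,I_r$ be consecutive intervals, which we call *windows*. A *plan* for $\mathcal P$ is a sequence $U_1,\dots,U_r\subseteq\mathcal P$ such that $U_b$ contains all pages of $\mathcal P$ requested in $I_b$. Its *load* in $I_b$ is $p(U_b)$, and its cost is $\sum_b w(U_b\setminus U_{b-1})$ with $U_0=\emptyset$.

We need a second description of plans. For $0\le a<b\le r$ let the *cell* $P_{a,b}$ consist of the pages of $\mathcal P$ that are requested in $I_b$ and whose last earlier window with a request is $I_a$. The case $a=0$ means that there is no such window. A *selection* is a family of sets $Y_{a,b}\subseteq P_{a,b}$ with $Y_{0,b}=\emptyset$. Its cost and its load in $I_e$ are, respectively,
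$$\sum_{a<b}w(P_{a,b}\setminus Y_{a,b})\qquad\text{and}\qquad \sum_{a<e}p(P_{a,e})+\sum_{a<e<b}p(Y_{a,b}).$$

▶ **Lemma 4.** *Every plan yields a selection, and every selection yields a plan, without an increase in the cost or in any load.*

**Proof.** Given a plan and $a\ge1$, let $Y_{a,b}:=P_{a,b}\cap U_a\cap\dots\cap U_b$. Each page in $P_{a,b}\setminus Y_{a,b}$ is loaded in one of the windows $I_{a+1},\dots,I_b$, and for a fixed page these ranges are disjoint. The sets that appear in the load of $I_e$ are disjoint subsets of $U_e$. Conversely, given a selection, let $U_e$ be the union of these sets. Then $U_e\setminus U_{e-1}\subseteq\bigcup_a(P_{a,e}\setminus Y_{a,e})$. ◀

Let $\rho:=12/\epsilon^2$.

▶ **Definition 5.** *A* coarse schedule *for $\mathcal P$ on $I$ consists of a partition of $I$ into windows, a grouping of the windows into* blocks *of at most $\rho$ consecutive windows, and a plan for each block. Its cost is the total cost of the plans. Its load at $x\in I$ is the load of the window containing $x$.*

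▶ **Lemma 6.** *Suppose that all densities in $\mathcal P$ lie in $[d,2d]$, and let $\Gamma\ge0$. For every schedule $(S_x)_{x\in I}$ for $\mathcal P$ of cost $V$ there is a coarse schedule of cost at most $(1+\epsilon)V$ whose load at each $x$ is at most $(1+\epsilon)p(S_x)+\Gamma$. If $\Gamma>0$, it has at most $1+2V/(d\Gamma)$ windows.*

**Proof.** Call $p(S_{x-1}\triangle S_x)$ the *movement* of the step from $x-1$ to $x$. Every evicted page was loaded before, so the total movement is at most $2V/d$.

We form windows from left to right. A window $W$ that starts at $z$ gets the threshold $\theta_W:=\max\{\Gamma,\epsilon p(S_z)/2\}$. It extends as long as the steps inside it have total movement at most $\theta_W$. For every window but the last, its inner steps and the following step together move more than $\theta_W$. Hence the thresholds of these windows sum to at most $2V/d$. This gives the bound on the number of windows.

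Let $U_W:=\bigcup_{x\in W}S_x$. For $x\in W$ we have $p(U_W)\le p(S_x)+\theta_W$. If $\theta_W>\Gamma$, then $p(S_z)\le p(S_x)+\epsilon p(S_z)/2$, which implies $\theta_W\le\epsilon p(S_x)$. This proves the bound on the load.

Viewed as a single plan, the sets $U_W$ cost at most $V$, since a page that is new in $U_W$ is loaded during $W$. Ending a block after $W$ adds at most
$$w(U_W)\le2d\,(p(S_z)+\theta_W)\le6d\theta_W/\epsilon.$$
Over all window boundaries these amounts sum to at most $12V/\epsilon$. We end a block at every $\rho$-th boundary. The best of the $\rho$ offsets adds at most $12V/(\epsilon\rho)=\epsilon V$. ◀

## 3 Small caches

In this section the cache size is a positive integer $K$. We assume that all sizes and densities are integers, that they and $K$ are at most $N^{O(1)}$, and that all densities are at least 2. Requests to pages of size zero are ignored.

▶ **Theorem 7.** *Under these assumptions there is a deterministic one-pass algorithm that uses $(K\log N)^{O(1/\epsilon^4)}$ space, and the same amount of time per request and per query. After each request $t$, given any $s\le t$, it returns a value $Z$ with*
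$$OPT([s,t],(1+\epsilon)^2K)\le Z\le(1+\epsilon)^3\,OPT([s,t],K).$$

A page $i$ of positive size has *level* $j$ if $d_i\in(2^{j-1},2^j]$. All levels lie in $\{1,\dots,L\}$ for some $L=O(\log N)$. Let $OPT_j(I,m)$ denote the optimum for the pages of level at most $j$. We set $\sigma:=88/\epsilon^2$ and $\bar K:=\lfloor(1+\epsilon)^2K\rfloor$. We first describe the solutions with which our algorithm competes.

▶ **Definition 8.** *Let $j\ge1$ and $m\ge0$ be integers. A* layer *for $(I,j,m)$ consists of*

- *an integer $j'$ with $\max\{0,j-2\sigma\}\le j'\le j$,*
- *for each $\ell\in(j',j]$, a coarse schedule on $I$ for the pages of level $\ell$, whose load at $x$ we denote by $\mathrm{load}_\ell(x)$,*
- *a partition of $I$ into intervals $J$, called* parts, *each with an integer* reservation *$m_J\ge0$, such that*
$$m_J+\sum_{\ell\in(j',j]}\mathrm{load}_\ell(x)\le m\qquad\text{for all }x\in J.\tag{1}$$

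*A* hierarchy *for $(I,j,m)$ is a layer together with a hierarchy for $(J,j',m_J)$ for each part $J$. For $j=0$ the hierarchy is empty and has depth 0. The cost of a hierarchy is the total cost of all its coarse schedules.*

▶ **Lemma 9.** *There is a $D=O(\log N)$ such that for every $I$ with $OPT(I,K)<\infty$ there is a hierarchy for $(I,L,\bar K)$ of depth at most $D$ and cost at most $(1+\epsilon)^2\,OPT(I,K)$.*

**Proof.** If $OPT(I,K)=0$, then empty plans suffice. Otherwise let $T:=2\,OPT(I,K)$.

We execute an optimal schedule in continuous time. Before each request we perform its evictions and then its loads, one page at a time. At the end we evict everything. Moving page $i$ takes $w_i$ time units, during which its cached fraction $y_i(\tau)$ changes linearly. The execution fills the time interval $[0,T]$, and $\sum_ip_iy_i(\tau)\le K$ at all times. Each request takes place at the instant when the moves preceding it are complete.

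*Construction.* We build a tree. Each node $v$ has a real interval $W_v$ that contains its left endpoint, a power of two $\lambda_v\ge|W_v|$, an integer $j_v\ge0$, and a weight $a_v\in[0,1]$. Let $A_v$ be the total weight of $v$ and its ancestors, and let $H_v:=(A_v+2)^2$. The root has the interval $[0,T]$, the integer $L$ and weight 0. Its value $\lambda_v$ is the least power of two that is at least $\max\{T,2^LK\}$.

A node with $j_v=0$ is a leaf. For any other node $v$ consider the $\sigma$ *trial lengths* $\lambda\in\{\lambda_v/2^{\sigma+1},\dots,\lambda_v/2^{2\sigma}\}$. Let $j(v,\lambda)$ be the smaller of $j_v$ and the least integer $j\ge0$ with $2^j\ge\lambda H_v/(\epsilon K)$. Then
$$2^{j(v,\lambda)}\ge\frac{\lambda H_v}{\epsilon K}\ \text{ if }j(v,\lambda)<j_v,\qquad 2^{j(v,\lambda)}<\frac{2\lambda H_v}{\epsilon K}\ \text{ if }j(v,\lambda)\ge1.\tag{2}$$

Let $\Phi_j(\tau)$ be the sum of $w_iy_i(\tau)$ over the pages of level at most $j$. We cut $W_v$ at its interior points that lie on a grid of spacing $\lambda$. Let $c_v$ be the sum of $\Phi_{j(v,\lambda)}(\tau)$ over the cut points $\tau$. By averaging over the trial length and the offset of the grid, as in the shifting technique [16], we can choose both such that
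$$c_v\le\frac1\sigma\sum_{\lambda}\frac1\lambda\int_{W_v}\Phi_{j(v,\lambda)}(\tau)\,d\tau.\tag{3}$$

The pieces become the children of $v$. For the chosen $\lambda$, each child $v'$ gets $\lambda_{v'}:=\lambda$ and $j_{v'}:=j(v,\lambda)$. Let $\mathcal P_v$ be the set of pages with level in $(j_{v'},j_v]$. Let $\mu_{v'}$ be the amount of time in $W_{v'}$ during which a page of $\mathcal P_v$ is moving. We set $a_{v'}:=\mu_{v'}/\lambda_{v'}$. Along any root-leaf path, the sets $\mathcal P_v$ partition the pages of positive size.

At depth $h$ we have $A_v\le h$, while $\lambda_v$ decreases geometrically from $N^{O(1)}$. Hence the depth is $O(\log N)$. Every inner node satisfies $2^{j_v}<2\lambda_vH_v/(\epsilon K)$, by the choice of the root and by (2). With the first inequality in (2) this gives $j_v-j_{v'}\le2\sigma$.

*The accumulated weight.* At almost every time exactly one page moves. Since the sets $\mathcal P_v$ on a path are disjoint, the proper descendants $v'$ of any node $v$ satisfy
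$$\sum_{v'}a_{v'}|W_{v'}|\le\sum_{v'}\mu_{v'}\le|W_v|.$$
This is a Carleson packing condition, and we apply the standard second moment estimate. Let $A(\tau):=\sum_{v:\tau\in W_v}a_v$. Then $\int A=\sum_va_v|W_v|\le T$. Expanding the square gives
$$\int A^2\le\sum_va_v^2|W_v|+2\sum_va_v|W_v|\le3T.$$
Therefore
$$\int_0^T(A(\tau)+2)^2\,d\tau\le11T.\tag{4}$$

*Size.* For a child $v'$ of $v$, let $U_{v'}$ be the set of pages $i\in\mathcal P_v$ with $y_i=1$ somewhere in $W_{v'}$. Fix $\tau\in W_{v'}$. Each $i\in U_{v'}$ moves for at least $w_i(1-y_i(\tau))$ time units in $W_{v'}$, and its density exceeds $2^{j_{v'}}$. Hence
$$p(U_{v'})-\sum_{i\in\mathcal P_v}p_iy_i(\tau)\le\frac{\mu_{v'}}{2^{j_{v'}}}\le\frac{\epsilon K\,a_{v'}}{H_v}\le\epsilon K\left(\frac1{A_v+1}-\frac1{A_{v'}+1}\right).$$
The second inequality follows from (2) if $j_{v'}<j_v$, and otherwise $\mu_{v'}=0$. The right-hand side telescopes. Taking $\tau$ in the interval of a leaf, we see that the sets $U_{v'}$ on any root-leaf path have total size at most $(1+\epsilon)K$.

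*Cost.* For each inner node $v$ consider the sequence of the sets $U_{v'}$ of its children, starting from the empty set. Suppose that this sequence pays for page $i$ at the child $v'$. Then one of the following holds:

1. the optimum completes a load of $i$ in $W_{v'}$, or
2. $v'$ is the first child, and $y_i=1$ at the left endpoint of $W_v$.

Each load of the optimum is charged at most once, so the payments of the first kind sum to at most $OPT(I,K)$.

There are no payments of the second kind at time 0. The nodes with a common left endpoint $\tau>0$ form a descending path, whose top node $v'$ was created by a cut at $\tau$. The page sets of these nodes are disjoint and have levels at most $j_{v'}$. Their payments of the second kind are therefore at most $\Phi_{j_{v'}}(\tau)$. In total, these payments are at most $\sum_vc_v$.

To bound this sum with (3), fix $\tau$ and a page $i$. Consider a node $v$ with $\tau\in W_v$ and a trial length $\lambda$ of $v$. If $i$ contributes to $\Phi_{j(v,\lambda)}$, then $d_i\le2^{j(v,\lambda)}$ and $j(v,\lambda)\ge1$. So (2) gives
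$$\frac1\lambda<\frac{2(A(\tau)+2)^2}{\epsilon Kd_i}.$$
The trial lengths along a path are distinct powers of two, because those of a child of $v$ are at most $\lambda_v/2^{2\sigma+2}$. Thus the relevant values $1/\lambda$ sum to at most twice the bound above. With (4) we obtain
$$\sum_vc_v\le\frac4{\epsilon\sigma K}\int_0^T(A(\tau)+2)^2\sum_ip_iy_i(\tau)\,d\tau\le\frac{44T}{\epsilon\sigma}=\epsilon\,OPT(I,K).$$

*The hierarchy.* Replace each $W_v$ by the interval of requests that take place in it, and delete the nodes without requests. At an inner node $v$, the sets $U_{v'}$ define a schedule for $\mathcal P_v$. We apply Lemma 6 with $\Gamma=0$ to each of its levels. This increases the cost by a factor of at most $1+\epsilon$, and the total load on the part $v'$ is at most $\lfloor(1+\epsilon)p(U_{v'})\rfloor$. Starting from $\bar K$ at the root, we subtract this amount to obtain the reservation of $v'$. By the size bound, all reservations are nonnegative. ◀

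### Grouping the starting times

A dynamic program over hierarchies needs a value for every possible start of a part. We now show that the starting times can be merged into few groups. The goal is the same as for smooth histograms [8], but we certify the merges with an online algorithm.

We use LANDLORD [22], which includes GreedyDual-Size [9] as a special case. Started with an empty cache of integer size $m\ge1$, it pays at most $m$ times the optimum on every request sequence with positive integer page sizes [22, Theorem 1]. It stores one credit per cached page. If the densities are integers, then the credit per unit of size is always an integer.

▶ **Lemma 10.** *Let $\beta\in(0,1]$. There is a deterministic algorithm that maintains, after each request $t$, a partition of $[1,t]$ into intervals called* groups. *The number of groups, the space and the time per request are $(K\log N/\beta)^{O(1)}$. Moreover:*

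1. *Indices in the same group remain in the same group at all later times.*
2. *Let $s<s'$ be in the same group at time $t$, and let $j\le L$ and $m\le\bar K$. Any schedule for the levels up to $j$ on $[s',t]$, of size at most $m$ and cost $V$, yields such a schedule on $[s,t]$ of size at most $m$ and cost at most $(1+\beta)V$.*

**Proof.** We define one partition for each triple $(j,m,C)$, and the groups are the common refinement of these partitions. Here $m$ is an integer, and $C$ ranges over the powers of two from 1 up to a bound $N^{O(1)}$ that exceeds the total cost of all requests. Fix a triple and ignore the pages of level above $j$. Let $c:=\beta C/(4\bar K+2)$, and call a page *heavy* if its cost exceeds $c$.

We run LANDLORD with cache size $m$ in *rounds*, each starting with an empty cache. A round ends with the first request that raises its cost above $\bar KC$ or that asks for a page larger than $m$. Every completed round $R$ satisfies $OPT_j(R,m)>C$. An index $s$ is *expired* if a round later than its own has been completed. In that case $OPT_j([s,t],m)>C$. All other indices lie in at most two rounds.

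We split each round into *segments*. A new segment starts at the first request of the round and at its final request. A new segment also starts whenever a heavy page is evicted or the value $\lfloor(\text{cost of the round so far})/c\rfloor$ changes. A round has $O(\bar KC/c)=O(\bar K^2/\beta)$ segments. After the first request of a segment, LANDLORD pays less than $c$ in it, and its set of heavy pages stays fixed.

Let $s$ be an unexpired index, and let $b\le t$ be the last index of its segment so far. Let $X(s)$ be the set of heavy pages requested in $[s,b]$. Two indices are in the same class if both are expired, or if they lie in the same segment and have the same set $X(\cdot)$.

Within a segment of more than one request, the sets $X(s)$ form a chain of subsets of LANDLORD's cache. So the classes are intervals, and each segment has at most $\bar K+1$ of them. To maintain them it suffices to store the last request of each heavy page in the current segment. Equal sets $X(\cdot)$ stay equal when $b$ grows, and whole rounds expire at once. This proves the resource bounds and the first property.

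For the second property, let $\mathcal S$ be the given schedule. We may assume that it loads pages only when they are requested. Let $C$ be the least power of two that is at least $\max\{V,1\}$. Then $s'$ is not expired for $(j,m,C)$. So $s$ and $s'$ lie in one segment, with last index $b$, and $X(s)=X(s')=:X$.

On $[s,b]$ we use LANDLORD's cache contents without the heavy pages outside $X$. This costs at most $w(X)+\bar Kc+c$, whereas $\mathcal S$ pays at least $w(X)$ on $[s',b]$. After $b$ we follow $\mathcal S$. All heavy pages that $\mathcal S$ holds at time $b$ lie in $X$, so the switch adds at most $\bar Kc$. The total cost is at most
$$V+(2\bar K+1)c=V+\beta C/2.$$
If $V\ge1$, this is at most $(1+\beta)V$. If $V=0$, the new cost is an integer below 1, so it is zero. ◀

### The algorithm

We maintain the groups for $\beta:=\epsilon/(2D)$. For $h\le D$, $j\le L$ and integers $m\le\bar K$ we define values $F_h(s,t,j,m)$. They are 0 if $j=0$, and they are $\infty$ if $h=0<j$. For $h,j\ge1$ let $G_h(s,t,j,m)$ be the minimum, over all layers for $([s,t],j,m)$, of
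$$(\text{cost of the coarse schedules of the layer})+\sum_{\text{parts }J=[s_J,t_J]}F_{h-1}(s_J,t_J,j',m_J).\tag{5}$$
Let $s^+$ be the last index in the group of $s$ at time $t$. We define
$$F_h(s,t,j,m):=(1+\beta)\min_{s'\le s^+}G_h(s',t,j,m).$$
Thus $F_h$ is non-increasing in $s$, and it depends on $s$ only through its group at time $t$.

▶ **Lemma 11.** *We have $F_h(s,t,j,m)\ge OPT_j([s,t],m)$. Also, $F_h(s,t,j,m)$ is at most $(1+\beta)^h$ times the cost of any hierarchy for $([s,t],j,m)$ of depth at most $h$.*

**Proof.** We use induction on $h$. The upper bound follows by taking $s'=s$ and the top layer of the hierarchy.

For the lower bound, combine a layer with optimal schedules for its parts. By (1) the result has size at most $m$, so $G_h(s',t,j,m)\ge OPT_j([s',t],m)$. If $s'\le s$, we restrict this schedule to $[s,t]$. Otherwise $s$ and $s'$ are in the same group, and Lemma 10 applies. ◀

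▶ **Lemma 12.** *The values $F_h(\cdot,t,\cdot,\cdot)$ for the current time $t$ can be maintained with $(K\log N)^{O(1/\epsilon^4)}$ space and time per request.*

**Proof.** For each level we store its $\rho\bar K$ most recently requested distinct pages, with the most recent one first.

Fix $h,j,j'$ and $m$. We describe the plans of a layer by selections. We give each window an integer *budget* that bounds its load, and we require (1) for the budgets. By Lemma 4 this does not change $G_h$. A *candidate at time $t$* is such a layer for $([s,t],j,m)$, for any $s\le t$. Its *value* is (5) without the term of its last part. Its *state* consists of the following data.

- The group of $s$, the group of the first index of the last part, and the reservation of the last part.
- For each level $\ell\in(j',j]$, a description of its last block $I_1,\dots,I_b$. We record $b$ and the budget of $I_b$. For each $a\le b$ we record the unused budget $r_a$ of $I_a$, and the number $\kappa_a$ of distinct pages of level $\ell$ requested since the start of $I_a$.

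In each window at most $\bar K$ distinct pages of its level are requested, so $\kappa_a\le\rho\bar K$. Hence there are $(K\log N)^{O(\rho\sigma)}$ states. For each state we store the minimum value of a candidate with this state.

Every candidate at time $t+1$ either starts at $t+1$ or extends a candidate at time $t$. All of them are generated by the following steps.

1. Decide whether $t+1$ starts a new part. If so, add the $F_{h-1}$-term of the previous part and choose a new reservation. For each level, decide whether $t+1$ stays in the current window, starts a new window of the current block (if $b<\rho$), or starts a new block. For a new window $I_b$, choose a budget, set $r_b$ to it, and set $\kappa_b:=0$. A new candidate has value 0 and starts a part and, for each level, a block. Check (1) at $t+1$.
2. Suppose that $i=q_{t+1}$ has a level $\ell\in(j',j]$. Let $z$ be its position in the list of level $\ell$ before this request, with $z=\infty$ if it is absent. Page $i$ has been requested since the start of $I_a$ if and only if $z\le\kappa_a$. Let $a$ be the largest such index, or 0 if there is none. If $a=b$, nothing changes. Otherwise $i$ joins $P_{a,b}$, so we increment $\kappa_{a+1},\dots,\kappa_b$ and subtract $p_i$ from $r_b$. Then we either add $w_i$ to the value or, if $a\ge1$, put $i$ into $Y_{a,b}$ and subtract $p_i$ from $r_{a+1},\dots,r_{b-1}$. We discard the candidate if an unused budget becomes negative.
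3. Replace each stored group by the group that contains it at time $t+1$.

The possible choices, the new state and the increase in value depend only on the old state and on data that we store. Hence we can update the table of minimum values. We obtain $F_h(\cdot,t+1,j,m)$ by adding the term of the last part to each entry, minimizing over $j'$ and the admissible starting groups, and multiplying by $1+\beta$. We do this in the order $h=1,\dots,D$. All finite values are multiples of $\beta^D$ bounded by $N^{O(1)}$, so they have $(\log N)^{O(1)}$ bits. ◀

**Proof of Theorem 7.** We return $F_D(s,t,L,\bar K)$. Since $(1+\beta)^D\le1+\epsilon$, the theorem follows from Lemmas 9, 11 and 12. ◀

## 4 Reducing to a cache of polylogarithmic size

Let $u$ be a power of two and let $k:=2\lceil4\log_2N\rceil$. For the pages $i$ we draw $k$-wise independent values $\xi_i$, each uniform in $\{0,\dots,u-1\}$. For $u\le N^{O(1)}$, a random polynomial over a binary field provides them from $O(\log^2N)$ bits. The *miniature* of an instance has the same requests and densities, and the sizes
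$$\tilde p_i:=u\left\lfloor\frac{p_i+\xi_i}{u}\right\rfloor.$$
We have $\mathbb E[\tilde p_i]=p_i$ and $|\tilde p_i-p_i|<u$. A page smaller than $u$ gets size $u$ with probability $p_i/u$, and otherwise its size and cost become zero.

An optimal schedule for the miniature depends on the random choices. We therefore need a statement that holds for all schedules at once.

▶ **Lemma 13.** *Consider an instance with at most $\Lambda\le N$ distinct densities, each at most $d^*$, and let $M\le N^{O(1)}$ be a positive integer. There is a power of two $u\le M$, depending only on $M,\Lambda,\epsilon$ and $N$, with $M/u=O(\Lambda^2\epsilon^{-12}\log N)$, such that the following holds with probability at least $1-N^{-2}$.*

*For every interval $I$, every schedule for $I$ of size $m\le M$ and cost $V$, in the instance or in its miniature, can be converted into a schedule in the other one of size at most $m+2\epsilon M$ and cost at most $(1+3\epsilon)V+\epsilon^2Md^*$. The conversion takes time $|I|\cdot(\Lambda\log N/\epsilon)^{O(1)}$.*

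**Proof.** We define
$$\Gamma:=\frac{\epsilon M}{2\Lambda},\qquad\eta:=\frac{\epsilon^2}{2\Lambda\rho^2},\qquad\Delta:=\eta M,$$
so that $\rho^2\Delta=\epsilon\Gamma$. Let $u$ be the largest power of two that is at most $\max\{1,\eta^2M/(2^{11}k)\}$. If $u=1$, the two instances coincide, so assume that $u>1$. A page is *small* if $p_i\le\Delta/4$, and *large* otherwise.

Consider all sets that can occur as a cell $P_{a,b}$ when $\mathcal P$ is the set of pages of one density. Each of them is determined by the density and at most four request indices, so there are at most $2N^5$ of them. We claim that, with probability at least $1-N^{-2}$, the set $Q$ of small pages of each such cell satisfies
$$|\tilde p(Q)-p(Q)|\le\frac\eta{16}\max\{M,p(Q)\}.\tag{6}$$

We use the following inequality [6, Lemma 2.3]. If $k\ge4$ is even and $X$ is a sum of $k$-wise independent variables in $[0,1]$ with $\mathbb E X=\mu$, then
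$$\Pr[|X-\mu|\ge A]\le8\left(\frac{k\mu+k^2}{A^2}\right)^{k/2}.$$
Let $X$ count the pages of $Q$ that are rounded up, and let $y:=\max\{M,p(Q)\}/u$. Then $\tilde p(Q)-p(Q)=u(X-\mu)$, and we have $\mu\le y$ and $y\ge2^{11}k/\eta^2$. For $A=\eta y/16$ the bound is at most $8\cdot2^{-k}$, and a union bound proves the claim.

From now on we assume (6). Let $\pi$ denote the sizes in the instance of the given schedule, and $\pi'$ the sizes in the other instance.

▷ **Claim 14.** Let $P$ be one of these cells, with $\pi(P)\le2M$. Then $\pi'(P)\le\pi(P)+\Delta$. Moreover, for each $Y\subseteq P$ there is a set $Y'\subseteq P$ with $\pi'(Y')\le\pi(Y)+\Delta$ and $\pi'(P\setminus Y')\le\pi(P\setminus Y)+\Delta$.

*Proof.* We have $u\le\eta\Delta/64$. So in both instances a large page has size at least $\Delta/8$ and a small page has size at most $\Delta/2$. Hence $P$ contains at most $16/\eta$ large pages, and on any set of them $\pi$ and $\pi'$ differ by at most $16u/\eta\le\Delta/4$.

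Let $Q$ be the set of small pages of $P$. Since $\pi(Q)\le2M$, inequality (6) implies $p(Q)\le4M$, and then $|\pi(Q)-\pi'(Q)|\le\Delta/4$. This gives the first statement.

Let $Y'$ agree with $Y$ on the large pages. Let $Y'\cap Q$ be an inclusion-maximal subset of $Q$ with $\pi'(Y'\cap Q)\le\pi(Y\cap Q)$. Either $Q\subseteq Y'$ or $\pi'(Y'\cap Q)>\pi(Y\cap Q)-\Delta/2$. In both cases $\pi'(Q\setminus Y')\le\pi(Q\setminus Y)+3\Delta/4$. ◁

We convert the schedule separately for each density $d$. Let $V_d$ be the cost that it pays for the pages of density $d$. We apply Lemma 6 with the value $\Gamma$, and we describe each block by a selection using Lemma 4. All loads are at most $(1+\epsilon)M+\Gamma\le2M$, so Claim 14 applies to every cell.

For $a\ge1$ we replace each $Y_{a,b}$ by the set given by the claim. A block has at most $\rho^2$ cells. Therefore, when we pass from $\pi$ to $\pi'$, each load grows by at most $\rho^2\Delta=\epsilon\Gamma$, and the cost of each block grows by at most $d\epsilon\Gamma$. There are at most $1+2V_d/(d\Gamma)$ blocks, so the new cost is at most $(1+3\epsilon)V_d+d\epsilon\Gamma$.

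We turn the selections back into plans and take the union over all densities. The size is at most $(1+\epsilon)m+2\Lambda\Gamma\le m+2\epsilon M$. The cost is at most $(1+3\epsilon)V+\Lambda\epsilon\Gamma d^*\le(1+3\epsilon)V+\epsilon^2Md^*$. Every step is a greedy scan over the requests or the cells, which gives the running time. ◀

The additive term in Lemma 13 reflects that the sample may miss a tiny page of enormous cost. We control it by enlarging such pages before we sample.

**Proof of Theorem 1.** All pages together fit into a cache of size $N^2$, so we may assume that $M\le N^2$. It suffices to handle $O(\log N/\epsilon)$ values of $M$, and to round the size in a query up by a factor of at most $1+\epsilon$. We multiply all costs by $N^2$ and divide the answer by $N^2$ at the end. Then every finite optimum lies in $[N^2,N^4]$.

For each value of $M$ and each $C=N^22^a\le2N^4$ with integer $a\ge0$, we run the following procedure in parallel.

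1. Replace each size $p_i$ by $\max\{p_i,\lceil\epsilon Mw_i/(2C)\rceil\}$. An enlarged page has new size at most $\epsilon Mw_i/C$. All densities now lie between $1/\epsilon$ and $2C/(\epsilon M)$.
2. Round each density in $[2^e,2^{e+1})$ up to a multiple of the integer $\epsilon2^e$. Costs grow by a factor of at most $1+\epsilon$. There remain $\Lambda=O(\log N/\epsilon)$ densities, each at most $d^*:=4C/(\epsilon M)$.
3. Form the miniature of Lemma 13, with $2M$ in place of $M$. A conversion then adds at most $4\epsilon M$ to the size, and its additive cost term is at most $8\epsilon C$.
4. Divide all sizes and costs by $u$. Run the algorithm of Theorem 7 with $K:=\lfloor(1+5\epsilon)M/u\rfloor=(\log N/\epsilon)^{O(1)}$.

Steps 1 to 3 are applied to each request as it arrives, so the space and time bounds follow from Theorem 7. With probability at least $1-1/N$, all miniatures satisfy Lemma 13. Assume that they do.

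Consider a query with interval $I$. Let $\tilde Z_C$ be the answer in step 4. We return the minimum over $C$ of
$$Z_C:=(1+3\epsilon)\,u\tilde Z_C+8\epsilon C.$$

If $\tilde Z_C$ is finite, then the miniature has a schedule of cost at most $u\tilde Z_C$ and size at most $(1+\epsilon)^2uK\le(1+8\epsilon)M\le2M$. We convert it back. Steps 1 and 2 only increased sizes and costs, so $OPT(I,(1+12\epsilon)M)\le Z_C$ for every $C$.

Conversely, suppose that $V:=OPT(I,M)$ is finite, and choose $C$ with $V\le C\le2V$. Every cache content of an optimal schedule has total cost at most $C$. Hence step 1 adds at most $\epsilon M$ to the size of this schedule. After steps 2 and 3 we obtain a schedule in the miniature of size at most $(1+5\epsilon)M$ and cost at most $(1+3\epsilon)(1+\epsilon)V+8\epsilon C$. Its size is a multiple of $u$, so it is at most $uK$. By Theorem 7 we get $Z_C\le(1+O(\epsilon))V$. ◀

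**Proof of Theorem 2.** We run the algorithm above and store, for all times, the tables with back pointers, the groups and the caches of LANDLORD. We fix the value of $C$ that minimizes $Z_C$ for $I=[1,n]$.

We recursively construct a schedule for the levels up to $j$ on $[s,t]$, of size at most $m$ and cost at most $F_h(s,t,j,m)$. Let $s'$ attain the minimum in the definition of $F_h$, and let $I':=[\max\{s,s'\},t]$. Following the back pointers through $I'$ gives the parts of the layer that meet $I'$, and the requests in $I'$ at which its selections pay.

We load a page of a level in $(j',j]$ at these requests and at its first request in $I'$. For each of its other requests we keep it from its previous request. This stays within the budgets. It costs no more than the selections, because an unpaid first request in $I'$ is preceded by a payment for the same page.

We recurse on the parts, intersected with $I'$. Their values do not increase, since $F_{h-1}$ is non-increasing in its first argument. If $s'>s$, we extend the resulting schedule to $[s,t]$ as in the proof of Lemma 10.

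Apart from the recursive calls, this takes time $(t-s+1)(\log N)^{O(1/\epsilon^4)}$. Calls with the same $h$ have disjoint intervals, and there are $O(\log N)$ values of $h$. Finally, we convert the schedule for $[1,n]$ to the original instance with Lemma 13. Its size is at most $(1+12\epsilon)M$ and its cost is at most $Z_C$. ◀

## 5 Lower bounds

**Proof of Theorem 3.** In the gap Hamming problem, Alice and Bob hold $x,y\in\{0,1\}^k$. They must decide whether the Hamming distance of $x$ and $y$ is at most $k/2-\sqrt k$ or greater than $k/2+\sqrt k$. Any protocol with success probability $2/3$ needs $\Omega(k)$ bits of communication, regardless of the number of rounds [10].

Let $k$ be even and let $M:=3k/2$. In one round, Alice requests the pages $(i,x_i)$ and then Bob requests the pages $(i,y_i)$, for $i=1,\dots,k$. The sequence consists of $R:=\lfloor2\alpha\sqrt k\rfloor+1$ rounds. The number of distinct pages is $k$ plus the Hamming distance.

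If the distance is small, all pages fit into the cache, and the optimum is at most $2k$. If it is large, every round loads at least $\sqrt k$ pages, and the optimum exceeds $2\alpha k$. The players can thus distinguish the two cases by exchanging the memory of the algorithm at most $2R$ times. Hence this memory has $\Omega(k/R)=\Omega(\sqrt k)$ bits. Since $N=2kR=O(k^{3/2})$, the first statement follows.

For the second statement let $M:=N$. Then both $OPT(I,M)$ and $OPT(I,(1+\delta)M)$ equal the number of distinct pages. Computing this number exactly with probability $2/3$ requires $\Omega(N)$ bits, and so does approximating it deterministically with relative error $1/10$ [2]. ◀

## 6 Conclusion and open problems

We showed that under resource augmentation the optimal cost of general caching can be approximated within $1+\epsilon$ in one pass, with polylogarithmic space and time per request for any fixed accuracy. The exponent of the logarithm depends on $\epsilon$ and $\delta$, and it is too large for practical use. This dependence comes only from the dynamic program, since the cache size of the miniature is polynomial in $\log N$, $1/\epsilon$ and $1/\delta$. Strong NP-hardness rules out a fully polynomial running time unless NP ⊆ BPP, but it does not rule out fully polynomial space. We leave this question open.

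Our results concern augmentation of the cache. As observed in [12], this notion differs from lowering the demands in UFP-cover. It would be interesting to obtain similarly small summaries for that problem when the tasks and demands arrive in the order of the path.

## References

1. S. Albers, S. Arora, and S. Khanna. Page replacement for general caching problems. In *SODA*, pages 31–40, 1999.
2. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.
3. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5):1069–1090, 2001.
4. J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *SODA*, pages 47–58, 2015.
5. L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5(2):78–101, 1966.
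6. M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, pages 276–287, 1994.
7. D. S. Berger, N. Beckmann, and M. Harchol-Balter. Practical bounds on optimal caching with variable object sizes. *Proc. ACM Meas. Anal. Comput. Syst.*, 2(2), Article 32, 2018.
8. V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *FOCS*, 2007.
9. P. Cao and S. Irani. Cost-aware WWW proxy caching algorithms. In *USENIX Symposium on Internet Technologies and Systems*, 1997.
10. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 41(5):1299–1317, 2012.
11. M. Chrobak, G. J. Woeginger, K. Makino, and H. Xu. Caching is hard, even in the fault model. In *ESA*, pages 195–206, 2010.
12. A. Cristi and A. Wiese. Better approximations for general caching and UFP-cover under resource augmentation. In *STACS*, Article 44, 2020.
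13. Z. Drudi, N. J. A. Harvey, S. Ingram, A. Warfield, and J. Wires. Approximating hit rate curves using streaming algorithms. In *APPROX/RANDOM*, pages 225–241, 2015.
14. L. Folwarczný and J. Sgall. General caching is hard: Even with small pages. arXiv:1506.07905, 2015.
15. F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.
16. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1):130–136, 1985.
17. W. Höhn, J. Mestre, and A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. *Algorithmica*, 80(4):1191–1213, 2018.
18. S. Irani. Page replacement with multi-size pages and applications to web caching. In *STOC*, pages 701–710, 1997.
19. M. Li. A 2-approximation for UFP-cover with at most two heights per edge. arXiv:2612.46229, 2026.
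20. C. A. Waldspurger, N. Park, A. Garthwaite, and I. Ahmad. Efficient MRC construction with SHARDS. In *FAST*, 2015.
21. C. A. Waldspurger, T. Saemundson, I. Ahmad, and N. Park. Cache modeling and optimization using miniature simulations. In *USENIX ATC*, 2017.
22. N. E. Young. On-line file caching. *Algorithmica*, 33(3):371–383, 2002.
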